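# Near-Optimal Imitation Learning with Few Latent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent action space pretrained on suboptimal data is fixed before any expert is seen, so it must be expressive enough for every expert. It must also be small, since its size enters the cost of downstream imitation. How many latent actions are needed? We answer this question up to logarithmic factors. Let $H$ be the effective horizon, and suppose the next-state distributions available at each state span at most $d$ affine dimensions. With $k$ latent actions, the optimal worst-case error in state visitation is $\sqrt H\,k^{-2/(d-1)}$ for $d\ge3$ and $H^{2/3}k^{-2}$ for $d=2$. These rates are attained by relabeling demonstrations with a fixed *randomized* encoder. No latent policy improves on them, even one that has memory and knows the expert. With a deterministic encoder, as in the TRAIL framework, the optimal error is $\sqrt H\,k^{-1/d}$, so for $d\ge 3$ the required number of latent actions is more than squared. The main step is a result in convex geometry: the classical rate for approximating a convex body by a polytope also holds, up to logarithms, in Hellinger distance in every dimension $d\ge3$. It fails in dimension two.

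## 1 Introduction

Suboptimal data shows what an agent's actions do, even when it says nothing about which actions are good. The TRAIL framework of Yang et al. (2021) uses such data to learn an encoder from actions to latent actions and a decoder in the opposite direction. Expert demonstrations are then relabeled by the encoder and cloned in the latent space. The resulting guarantee has a statistical term that grows with the number of latent actions, and pretraining terms that measure what the compression loses. The analysis does not say how small the latent space can be before this loss becomes unavoidable.

We study that trade-off in terms of the *action dimension* $d$, the largest dimension of the set of next-state distributions available at a single state. Existing tools give two bounds. First, one can approximate this set by a polytope with $k$ vertices. The one-step error in total variation is $k^{-2/(d-1)}$, and it is multiplied by the horizon $H$. Second, one can cluster actions in Hellinger distance. Such errors grow only by a factor $\sqrt H$, but the one-step error is the much larger $k^{-1/d}$.

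Combining the two advantages is delicate. Hellinger distance is sensitive to small probabilities, and arbitrarily many next-state probabilities may vanish on different parts of the boundary being approximated. We show that the combination is possible exactly when $d\neq2$. The table suppresses logarithms and constants depending on $d$.

| Method | Error with $k$ latent actions | Latent actions for error $\varepsilon$ |
|---|---|---|
| Classical polytope approximation (upper bound) | $Hk^{-2/(d-1)}$ | $(H/\varepsilon)^{(d-1)/2}$ |
| Best deterministic encoder | $\sqrt H\,k^{-1/d}$ | $(H/\varepsilon^2)^{d/2}$ |
| **Best possible, $d\ge3$** | $\sqrt H\,k^{-2/(d-1)}$ | $(H/\varepsilon^2)^{(d-1)/4}$ |
| **Best possible, $d=2$** | $H^{2/3}k^{-2}$ | $H^{1/3}\varepsilon^{-1/2}$ |

Our contributions are (i) upper and lower bounds for the last three rows, (ii) the polytope approximation theorem behind them, and (iii) a guarantee for learning from offline and expert data in which the compression loss is explicit. The rates in the table do not depend on the numbers of states or actions. They require no smoothness, stability, or lower bound on transition probabilities.

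## 2 Related Work

Our starting point is Yang et al. (2021), who analyze both finite latent action spaces and linear transition models. Work on *action quantization* usually begins with a metric on actions. Saldi et al. (2015) obtain rates of order $k^{-1/d}$ under Lipschitz assumptions. Cao & Xie (2026) bound the regret of behavioral cloning in terms of a quantization error, under stability and smoothness conditions. Sun et al. (2026) bound the loss in value by a Wasserstein–Hausdorff distance between sets of reachable next-state distributions. We instead determine the best error achievable by any codebook of a given size, jointly in its size and the horizon. The usefulness of Hellinger distance for controlling horizon dependence in imitation was emphasized by Foster et al. (2024).

In *polytope approximation*, the rate $k^{-2/(d-1)}$ for a fixed norm is due to Dudley (1974) and Bronshteyn & Ivanov (1975). We borrow from Arya et al. (2012; 2023) the idea of counting local regions of a convex body by pairing each with a dual region and bounding the product of their volumes. Their arguments concern a norm or a dilation of the body. Hellinger distance gives a local norm that varies from point to point and can blow up at the boundary, and our proof replaces both volumes by new measures to handle it.

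*Covering numbers in information divergences* are studied by Compton et al. (2026), and the related problem of channel quantization by Kartowsky & Tal (2019). There each distribution is replaced by a single representative, as with a deterministic encoder. Our upper bound for deterministic encoders is an estimate of this familiar kind. To our knowledge, the rate for approximation by convex hulls has not been determined before.

## 3 Preliminaries

**Markov decision process.** An MDP $\mathcal M$ has finite state and action sets $S,A$, transitions $\mathcal T:S\times A\to\Delta(S)$, an initial distribution $\mu$, and a discount $\gamma$. We assume $H:=1/(1-\gamma)\ge2$. A policy $\pi$ has visitation distribution $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr[s_t=s\mid\pi]$. As in Yang et al. (2021), the error relative to an expert $\pi_*:S\to\Delta(A)$ is
$$\mathrm{Diff}(\pi,\pi_*)=D_{\rm TV}(d^\pi\|d^{\pi_*}).$$

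**Action dimension.** Let $\mathcal K_s=\mathrm{conv}\{\mathcal T(s,a):a\in A\}$. The action dimension of $\mathcal M$ is $\max_s\dim\mathcal K_s$. It is at most $d$ exactly when, at each state, the next-state distribution is an affine function of an action representation in $\mathbb R^d$. Examples are linear transition models with $d+1$ features, and MDPs with at most $d+1$ successors per state.

**Latent actions.** Let $Z=\{1,\dots,k\}$. A decoder is a map $\pi_\alpha:S\times Z\to\Delta(A)$. An encoder is a map $\phi:S\times A\to\Delta(Z)$, and it is *deterministic* if its values are point masses. Behavioral cloning on relabeled demonstrations estimates
$$\pi_{*,Z}(z|s)=\sum_a\pi_*(a|s)\,\phi(z|s,a).$$

**Learning goal.** The encoder and decoder are chosen before the expert. With $\mathcal M$ ranging over MDPs of horizon $H$ and action dimension at most $d$, define
$$\mathcal E_{\rm rand}=\sup_{\mathcal M}\inf_{\phi,\pi_\alpha}\sup_{\pi_*}\mathrm{Diff}(\pi_\alpha\circ\pi_{*,Z},\pi_*),\qquad
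\mathcal E_{\rm free}=\sup_{\mathcal M}\inf_{\pi_\alpha}\sup_{\pi_*}\inf_{\pi_Z}\mathrm{Diff}(\pi_\alpha\circ\pi_Z,\pi_*).$$
In $\mathcal E_{\rm free}$, the latent policy $\pi_Z$ may depend on the whole history. Define $\mathcal E_{\rm det}$ like $\mathcal E_{\rm rand}$, but with deterministic encoders. Then $\mathcal E_{\rm free}\le\mathcal E_{\rm rand}\le\mathcal E_{\rm det}$.

If $d=1$, the two endpoints of each $\mathcal K_s$ give $\mathcal E_{\rm rand}=0$ for $k\ge 2$. We assume $d,k\ge2$ throughout and set
$$r=\tfrac32\ \text{ if } d=2,\qquad r=2\ \text{ if } d\ge3.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $d$.

## 4 Near-Optimal Imitation with Finite Latent Action Spaces

We first give the optimal error (Theorem 1) and compare it with deterministic encoding (Theorem 2). We then state the underlying geometric result (Theorem 3) and apply it to learned models (Theorem 4).

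### 4.1 Performance Bounds with $k$ Latent Actions

**Theorem 1.** *For all $d,k,H\ge2$,*
$$\min\{1,\;H^{1/r}k^{-2/(d-1)}\}\;\lesssim\;\mathcal E_{\rm free}\;\le\;\mathcal E_{\rm rand}\;\lesssim\;H^{1/r}k^{-2/(d-1)}\log^{13}k .$$
*The encoder and decoder attaining the upper bound depend, at each state $s$, only on $\mathcal T(s,\cdot)$, $d$ and $k$. The lower bound holds for deterministic experts.*

In the worst case, then, relabeling each action separately is nearly as good as planning in the latent space with full knowledge of the expert. The relabeling does have to be randomized.

**Theorem 2.** *For all $d,k,H\ge2$,*
$$\min\{1,\;\sqrt H\,k^{-1/d}\}\;\lesssim\;\mathcal E_{\rm det}\;\lesssim\;\sqrt H\,k^{-1/d}\log k .$$

For $d=3$ and a small constant error, a deterministic encoder needs about $H^{3/2}$ latent actions, while a randomized one needs about $H^{1/2}$. Randomness in the decoder is inessential. By Carathéodory's theorem, each code can be split into at most $d+1$ codes that decode to single actions.

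### 4.2 Polytope Approximation of Transition Distributions

For $p,q\in\Delta(S)$ and an exponent $r\in(1,2]$, define
$$D_r(p,q)=\Big(\sum_{s'}\frac{|p(s')-q(s')|^r}{(p(s')+q(s'))^{r-1}}\Big)^{1/r},$$
with $0/0=0$. The function $D_r^r$ is jointly convex and at most $\|p-q\|_1$. The distance $D_2$ is within a factor $\sqrt2$ of the Hellinger distance $\|\sqrt p-\sqrt q\|_2$.

**Theorem 3.** *Every nonempty compact convex set $\mathcal K\subset\Delta(S)$ of dimension at most $d$ contains points $q_1,\dots,q_k$ such that, with $r$ as in Section 3,*
$$\max_{p\in\mathcal K}\ \min_{q\in\mathrm{conv}\{q_1,\dots,q_k\}}D_r(p,q)\;\lesssim\;k^{-2/(d-1)}\log^{13}k .$$

For $d=2$, the statement is false with $D_2$ in place of $D_{3/2}$. Otherwise Lemma 5 would contradict the lower bound of Theorem 1 at $H=k^3$. The cause is that in the plane, likelihood ratios near the boundary can be so heavy-tailed that one rare transition reveals the quantization.

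The proof moves each point of $\mathcal K$ inward by minimizing its divergence from the starting point plus a barrier function. A point can stop near the boundary only where the Fisher information (or its analogue for $r=3/2$) is large in the direction of the barrier's gradient. We show that few ellipsoids inside $\mathcal K$ cover all such stopping points.

### 4.3 Latent Actions from Suboptimal Data

The construction can be applied to a learned model $\overline{\mathcal T}$. Let $d^{\rm off}$ be an offline state distribution covering $d^{\pi_*}$. We use the pretraining error of Yang et al. (2021),
$$J_{\rm T}=\mathbb E_{s\sim d^{\rm off},\,a\sim\mathrm{Unif}_A}\big[D_{\rm KL}(\mathcal T(s,a)\|\overline{\mathcal T}(s,a))\big].$$

**Theorem 4.** *Let $\mathcal M$ be any finite MDP. Fix a model $\overline{\mathcal T}$ of action dimension at most $d$, and let $\phi,\pi_\alpha$ be given by Theorem 1 for this model. Draw $n$ independent pairs $s_i\sim d^{\pi_*}$, $a_i\sim\pi_*(s_i)$, relabel them by $z_i\sim\phi(s_i,a_i)$, and let $\hat\pi_Z$ be the empirical conditional distribution of $z$ given $s$. Then*
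$$\mathbb E\,\mathrm{Diff}(\pi_\alpha\circ\hat\pi_Z,\pi_*)\lesssim
\underbrace{H|A|\sqrt{(1+D_{\chi^2}(d^{\pi_*}\|d^{\rm off}))J_{\rm T}}}_{\text{pretraining}}
+\underbrace{H^{1/r}k^{-2/(d-1)}\log^{13}k}_{\text{compression}}
+\underbrace{H\sqrt{k|S|/n}}_{\text{imitation}} .$$

The first and last terms have the same form as in Yang et al. (2021). In their finite-$Z$ bound, $J_{\rm T}$ also contains the compression loss, which is therefore multiplied by $H|A|$ and the coverage coefficient. Here $J_{\rm T}$ measures only the error of the uncompressed model.

**Scope of the lower bound.** The lower bound on $\mathcal E_{\rm free}$ uses different affine spans at different states. Suppose instead that all the $\mathcal K_s$ lie in one $d$-dimensional affine space, as in a linear model $w(s')^\top\varphi(s,a)$ with $d+1$ features. Then the visitation distributions themselves form a convex set of dimension at most $d$. Apply Theorem 3 to this set to get policies $\pi_1,\dots,\pi_k$, and decode $z$ as $\pi_z(s)$. The latent policy $\pi_Z(z|s)\propto\lambda_zd^{\pi_z}(s)$ has visitation distribution $\sum_z\lambda_zd^{\pi_z}$, so the free error has no horizon dependence in this special case. That latent policy is obtained by planning, whereas Theorem 1 uses only relabeling.

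## 5 Conclusion

We have determined, up to logarithms, how many latent actions are needed to imitate every expert. Randomizing the encoder changes the exponent, and action dimension two has its own horizon dependence. The results concern fixed $d$: we have not optimized the constants or the logarithms, and our lower-bound instances have exponentially many states in $H$. Efficient training of such codebooks, and the corresponding rates for temporally extended latent actions, remain open.

# Appendix

## A Proofs for Supporting Lemmas

The first two lemmas describe how one-step errors accumulate.

**Lemma 5.** *Let $P,\bar P,Q,\bar Q$ be Markov kernels on $S$, all started from $\mu$, and let $r\in(1,2]$. Suppose that for every $s$ we have $D_r(\bar P(s),\bar Q(s))\le\eta$, and that $D_{\rm TV}(P(s)\|\bar P(s))$ and $D_{\rm TV}(Q(s)\|\bar Q(s))$ are both at most $e(s)$. Then*
$$D_{\rm TV}(d^P\|d^Q)\le12H^{1/r}\eta+8H\,\mathbb E_{d^P}[e].$$

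*Proof.* Write $P_t$ for the law of $(s_0,\dots,s_t)$ under $P$, and likewise for the other kernels. Let $M=(\bar P+\bar Q)/2$. Under $M$, the likelihood ratio $L_t=\bar P_t/M_t$ is a martingale. It satisfies $L_t=L_{t-1}(1+X_t)$ with $\mathbb E[|X_t|^r\mid\text{past}]\le\eta^r/2$.

Let $\tau$ be the first time $L$ exceeds $2$. The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum\xi_i|^r\le2\sum\mathbb E|\xi_i|^r$ for martingale differences. It gives $\mathbb E|L_{t\wedge\tau}-1|^r\le t(2\eta)^r$. Hence
$$D_{\rm TV}(\bar P_t\|M_t)=\mathbb E(1-L_t)_+\le\mathbb E|L_{t\wedge\tau}-1|\le2t^{1/r}\eta .$$
By symmetry, $\delta_1:=D_{\rm TV}(\bar P_t\|\bar Q_t)\le4t^{1/r}\eta$.

Let $f=\min\{1,\sum_{i<t}e(s_i)\}$, and couple $P$ and $\bar P$ maximally at each step. If the paths differ, then either the $P$-path has $\sum_{i<t}e(s_i)>1$, or the paths separate when leaving a state $s_i$ with $\sum_{j\le i}e(s_j)\le1$. Each event has probability at most $\mathbb E_Pf$. Thus $\delta_2:=D_{\rm TV}(P_t\|\bar P_t)\le2\mathbb E_Pf$. In the same way,
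$$D_{\rm TV}(\bar Q_t\|Q_t)\le2\mathbb E_{\bar Q}f\le2(\mathbb E_Pf+\delta_1+\delta_2).$$
Adding the three distances gives $D_{\rm TV}(P_t\|Q_t)\le12t^{1/r}\eta+8\sum_{i<t}\mathbb E_Pe(s_i)$. Average over $t$ with weights $(1-\gamma)\gamma^t$, and apply Jensen's inequality to $t^{1/r}$. ∎

**Lemma 6.** *Let $P,Q$ be laws of a word $\omega_1\cdots\omega_h$ over a finite alphabet, specified by their conditional distributions, with $P$ of full support. Put $X_t=Q(\omega_t|\omega_{<t})/P(\omega_t|\omega_{<t})-1$. Suppose that $P(|X_t|\ge\lambda\mid\omega_{<t})\ge\theta$ for every prefix, and that $h\theta\ge c_0\in(0,1]$. Then, for an absolute constant $c>0$,*
$$D_{\rm TV}(P\|Q)\ge c\,c_0\min\{1,\lambda\sqrt{h\theta}\}.$$

*Proof.* Under $P$, the number of times $t$ with $|X_t|\ge\lambda$ stochastically dominates a binomial variable with parameters $h,\theta$. By the Paley–Zygmund inequality, it is at least $h\theta/2$ with probability at least $c_0/8$.

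Let $L_t=\prod_{i\le t}(1+X_i)$ and $\delta=\mathbb E_P|L_h-1|=2D_{\rm TV}(P\|Q)$. On the event above, either $\min_tL_t<1/2$, or $\sum_t(L_t-L_{t-1})^2\ge\lambda^2h\theta/8$. The first alternative has probability at most $2\delta$ by Doob's inequality. For the second, the weak-type inequality of Burkholder (1966) states that the square function of the martingale $L_t-1$ is at least $x$ with probability at most $C\delta/x$, for an absolute constant $C$. Therefore $c_0/8\le\delta\,(2+\sqrt8\,C/(\lambda\sqrt{h\theta}))$. ∎

We turn to geometry. Let $K\subset\mathbb R^d$ be a convex body, and let $B$ be the Euclidean unit ball. The interior of $K$ admits a self-concordant barrier $F$ with parameter $1\le\vartheta\lesssim1$ (Nesterov & Nemirovskii, 1994, Section 2.5). It has positive definite Hessian and tends to infinity at the boundary, so $\nabla F$ is a bijection onto $\mathbb R^d$. Define
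$$\|v\|_y^2=v^\top\nabla^2F(y)v,\qquad E_y=\{v:\|v\|_y\le1\},\qquad R=\vartheta+2\sqrt\vartheta .$$
Let $E_y^*$ be the polar ellipsoid, so that $\mathrm{vol}(E_y)\,\mathrm{vol}(E_y^*)=\mathrm{vol}(B)^2$. We use the following standard properties (Nesterov, 2004, Sections 4.1–4.2). Here $x\in K$, and $y,y'$ are interior points.

- **(F1)** $y+E_y\subset K$. If $\langle\nabla F(y),x-y\rangle\ge0$, then $\|x-y\|_y\le R$.
- **(F2)** $\nabla F(y)\in\sqrt\vartheta E_y^*$ and $\langle\nabla F(y),x-y\rangle\le\vartheta$.
- **(F3)** With $t=\|y'-y\|_y$, we have $\langle\nabla F(y')-\nabla F(y),y'-y\rangle\ge t^2/(1+t)$. If $t<1$, then $(1-t)\|v\|_y\le\|v\|_{y'}\le\|v\|_y/(1-t)$.

Choose affine coordinates and an additive constant so that $F(0)=0$, $\nabla F(0)=0$ and $\nabla^2F(0)=I$. By (F1), $B\subset K\subset RB$. The polar body therefore satisfies $B/R\subset K^\circ\subset B$. For $\omega\in K^\circ$, put $\ell_\omega(y)=1-\langle\omega,y\rangle$, and define
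$$u(y)=\min_{\omega\in K^\circ}\ell_\omega(y),\qquad W_y=\mathrm{conv}\Big\{\pm\frac{\omega}{\sqrt{\ell_\omega(y)}}:\omega\in K^\circ\Big\},\qquad V(y)=\max_{z_1,\dots,z_d\in W_y}\det(z_1,\dots,z_d)^2 .$$

**Lemma 7.** *Let $y$ be an interior point and $u=u(y)$.*

- *(a) $\omega/\ell_\omega(y)\in E_y^*$ for every $\omega\in K^\circ$.*
- *(b) $W_y$ contains $\sqrt u\,E_y^*/R$ and $B/(2R)$.*
- *(c) $B/(2R)\subset E_y^*\subset(R/u)B$, and $E_y^*$ contains a vector of length at least $1/(4Ru)$.*
- *(d) $\langle\nabla F(y),y\rangle\ge(1-u)^2/u$.*
- *(e) $\nabla F(y)+\frac19E_y^*\subset\nabla F(y+\frac18E_y)$.*

*Proof.* Part (a) follows from $y+E_y\subset K$.

If $|\langle\omega,v\rangle|\le\ell_\omega(y)$ for all $\omega\in K^\circ$, then $y\pm v\in K$, so $v\in RE_y$ by (F1). Taking polars gives
$$E_y^*\subset R\,\mathrm{conv}\{\pm\omega/\ell_\omega(y):\omega\in K^\circ\}.$$
This proves the first inclusion in (b) and the upper inclusion in (c). The second inclusion in (b) holds because $\ell_\omega(y)\le2$ for $|\omega|\le1/R$. The lower inclusion in (c) holds because $E_y\subset2RB$.

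Choose $\omega$ with $\ell_\omega(y)=u$. Then $|\omega|\ge(1-u)/R$. The long vector in (c) is $\omega/u$ if $u\le1/2$, and can be taken from $B/(2R)$ otherwise. Applying (a) at $ty$ with this $\omega$ gives
$$\langle\nabla F(y),y\rangle=\int_0^1\|y\|_{ty}^2\,dt\ge\int_0^1\frac{(1-u)^2}{(1-t(1-u))^2}\,dt=\frac{(1-u)^2}{u}.$$

Finally, every point of $\nabla F(y)+\frac19E_y^*$ equals $\nabla F(y')$ for some $y'$. By (F3), $t=\|y'-y\|_y$ satisfies $t/(1+t)\le1/9$, so $t\le1/8$. ∎

The next lemma bounds the total weight of disjoint regions of $K$.

**Lemma 8.** *For every integer $J\ge1$, $\ \int_{\{u(y)\ge2^{-J}\}}V(y)\,dy\lesssim J^d$.*

*Proof.* Define the strictly convex function
$$U(y)=\sum_{\tau\in\{2^{-1},\dots,2^{-J}\}}\tau F((1-\tau)y).$$
Since $(1-\tau)y+\tau B\subset K$, (F2) gives $\tau|\nabla F((1-\tau)y)|\le\vartheta$. Thus $\nabla U$ maps $K$ injectively into $\vartheta JB$, and $\int_K\det\nabla^2U\lesssim J^d$.

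Suppose $u(y)\ge2^{-J}$, and fix $\omega\in K^\circ$. Then $\ell:=\ell_\omega(y)\in[2^{-J},1+R]$. Take the largest $\tau\le\ell$ occurring in the sum. We have $\tau\gtrsim\ell$ and $\ell_\omega((1-\tau)y)=\tau+(1-\tau)\ell\le2\ell$. By Lemma 7(a),
$$\nabla^2U(y)\succeq\tau(1-\tau)^2\frac{\omega\omega^\top}{4\ell^2}\succeq c_d\,\frac{\omega\omega^\top}{\ell}.$$
Hence $\nabla^2U(y)^{-1/2}W_y\subset c_d^{-1/2}B$. Hadamard's inequality gives $V(y)\lesssim\det\nabla^2U(y)$. ∎

Now fix a finitely supported probability measure $\nu$ on $K^\circ$, and let $r$ be as in Section 3. Define
$$I_y(v)=\big(\mathbb E_{\omega\sim\nu}\big[|\langle\omega,v\rangle|^r\,\ell_\omega(y)^{1-r}\big]\big)^{1/r}.$$
For $r=2$, this will be the Fisher information norm. We first replace its average by a maximum.

**Lemma 9.** *For every integer $J\ge1$ there is a finite list of points $\omega_j\in K^\circ$ and weights $m_j>0$, with $\sum_jm_j\lesssim J^2$, such that the vectors $w_j(y)=m_j^{1/r}\ell_{\omega_j}(y)^{1/r-1}\omega_j$ satisfy*
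$$\max_j|\langle w_j(y),v\rangle|\ge\max\{|v|,\ I_y(v)/(2J)\}\qquad\text{for all }v,\text{ whenever }u(y)\ge2^{-J}.$$

*Proof.* Let $f(\omega)=|\langle\omega,v\rangle|^r\ell_\omega(y)^{1-r}$. On $K^\circ$, the condition $f>t$ is the polynomial inequality $\langle\omega,v\rangle^{4r}>t^4\ell_\omega(y)^{4r-4}$, of degree at most $8$. As $y,v,t$ vary, these sets therefore have VC dimension $\lesssim1$.

By the $\varepsilon$-net theorem (Haussler & Welzl, 1987), for each $i=1,\dots,J$ there are $\lesssim i2^i$ points of $K^\circ$ meeting every such set of $\nu$-measure greater than $2^{-i}$. Put them in the list with weight $2^{-i}$. Also include the scaled coordinate vectors $e_1/R,\dots,e_d/R$, each with weight $2dR^2$. The total weight is $\lesssim J^2$.

Let $M=\max_j|\langle w_j(y),v\rangle|^r=\max_jm_jf(\omega_j)$. The coordinate vectors give $M\ge|v|^r$, so $f\le2^JM$ on $K^\circ$. The nets give $\nu(f>2^iM)\le2^{-i}$. Therefore
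$$\mathbb E_\nu f\le2M+\sum_{i=1}^{J-1}2^{i+1}M\,2^{-i}=2JM.\qquad∎$$

The last lemma is the main estimate. It provides a measure on gradients that is large wherever the weight in Lemma 8 is small.

**Lemma 10.** *Fix $\kappa\in(0,1]$, $J\ge1$ and the list from Lemma 9. Let*
$$Y=\big\{y:\ u(y)\ge\max\{\kappa^2,2^{1-J}\},\ \ \kappa\nabla F(y)\in\mathrm{conv}\{\pm w_j(y)\}_j\big\}.$$
*There is a measure $\Lambda$ on $\mathbb R^d$, of total mass $\lesssim J^{3d}$, such that every $y\in Y$ satisfies*
$$\Lambda\big(\nabla F(y)+\tfrac19E_y^*\big)\cdot\mathrm{vol}(E_y)\,V(y)\;\gtrsim\;\kappa^{d-1}.\tag{1}$$

*Proof.* Set $\epsilon=2^{-d}/18$ and $C_0=(\sqrt\vartheta+1)/\epsilon$. Let $\mathcal R$ be the set of powers of two in $[1/(2R),2^JR]$, so that $|\mathcal R|\lesssim J$. For a given $y\in Y$, abbreviate
$$u=u(y),\qquad \xi=\nabla F(y),\qquad G=\xi+\tfrac19E_y^*.$$
By (F2), $G\subset C_0\epsilon E_y^*$.

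**The measure for $d\ge3$.** For each $j$ and each power of two $\tau\in[2^{-J},1+R]$, call $\kappa^{-1}\sqrt{m_j/\tau}\,\omega_j$ an *atom* of weight $m_j$. The atoms have total weight $\lesssim J^3$. Consider every linearly independent sequence of atoms $z_1,\dots,z_q$ with $0\le q<d$, and let $m$ be the product of their weights. Add the following to $\Lambda$:

1. $m$ times the uniform distribution on the parallelotope $\{\sum_ic_iz_i:|c_i|\le2^d\}$.
2. If $q=d-2$, then for each $\rho\in\mathcal R$, $m$ times the uniform distribution on the cylinder
$$\{z:\ |\langle z,f_i\rangle|\le C_0\sigma_i\ \text{ for }i\le q,\quad\mathrm{dist}(z,\mathrm{span}(z_1,\dots,z_q))\le C_0\rho\}.$$
Here $f_i$ are the orthonormal Gram–Schmidt directions of the sequence, and $\sigma_i=\langle z_i,f_i\rangle$.

The total mass is $\lesssim J^{3d}$, and $\Lambda$ does not depend on $y$.

**A basis adapted to $y$.** Fix $y\in Y$. Let $\hat w_j$ be the atom for which $\tau$ is $\ell_{\omega_j}(y)$ rounded down to a power of two. It is a multiple of $w_j(y)/\kappa$ by a factor in $[1,\sqrt2]$. Hence $\mathrm{conv}\{\pm\hat w_j\}$ contains $\xi$, and by Lemma 9 it contains $B/\kappa$. Moreover,
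$$\kappa\hat w_j/\sqrt{2m_j}\in W_y.\tag{2}$$

Choose $z_1,\dots,z_d$ greedily from $\{\hat w_j\}_j\cup\epsilon E_y^*$, each maximizing its distance $\sigma_i$ from the span of its predecessors. The inclusion of $B/\kappa$ and Lemma 7(c) give
$$\sigma_i\ge1/\kappa\ \text{ for all }i,\qquad\sigma_1\gtrsim1/u.\tag{3}$$
Let $z=\sum_ic_iz_i$ lie in the symmetric convex hull of the candidates. The greedy choice gives $|\langle z,f_i\rangle|\le\sigma_i$, and the same bound holds for each $z_{i'}$. Consequently $|c_i|\le1+\sum_{i'>i}|c_{i'}|$, and so
$$|c_i|\le2^{d-i}.\tag{4}$$

**Case 1: exactly $b\ge1$ basis vectors come from $\epsilon E_y^*$.** The other $d-b$ vectors are atoms. Let $L$ be their span, $\Pi$ their parallelotope, and $m$ their weight product. Expand $\xi$ in the basis and delete the $b$ terms coming from the ellipsoid. By (4), the resulting point $\xi'\in L$ satisfies $\xi-\xi'\in\frac1{18}E_y^*$. Using (4) again,
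$$\xi'+(\epsilon E_y^*\cap L)\subset\Pi\cap G.$$

In the coordinates $(c_i)$, the ellipsoid $\epsilon E_y^*$ has volume $\epsilon^d\mathrm{vol}(E_y^*)/\prod_i\sigma_i$ and lies in $[-2^d,2^d]^d$. Its section by $L$ is the largest of its parallel sections. By Fubini's theorem, that section occupies a fraction $\gtrsim\mathrm{vol}(E_y^*)/\prod_i\sigma_i$ of $\Pi$. This includes the case $L=\{0\}$, where the fraction is one. Thus
$$\Lambda(G)\,\mathrm{vol}(E_y)\gtrsim\frac{m}{\prod_i\sigma_i}.$$
Rescaling the basis vectors into $W_y$, by (2) and Lemma 7(b), gives
$$V(y)\gtrsim\frac{\kappa^{2(d-b)}u^b}{m}\prod_i\sigma_i^2 .$$
By (3) and $u\ge\kappa^2$, the product of these two bounds is $\gtrsim\kappa^{d-1}(u/\kappa^2)^{b-1}\ge\kappa^{d-1}$.

**Case 2: all basis vectors are atoms.** Let $L$ be the span of $z_1,\dots,z_{d-2}$, and $m$ their weight product. Let $\rho$ be the largest distance from a point of $E_y^*$ to $L$. By Lemma 7(c), rounding $\rho$ up to a power of two gives a member of $\mathcal R$. The corresponding cylinder contains $G$, so
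$$\Lambda(G)\,\mathrm{vol}(E_y)\gtrsim\frac{m}{\rho^2\prod_{i\le d-2}\sigma_i}.$$
To bound $V(y)$, take these $d-2$ atoms rescaled by (2). Add a vector of $\sqrt uE_y^*/R$ farthest from $L$, and a vector of length $1/(2R)$ orthogonal to all the others. This gives
$$V(y)\gtrsim\frac{\kappa^{2(d-2)}\,u\rho^2}{m}\prod_{i\le d-2}\sigma_i^2 .$$
The product of the two bounds is $\kappa^{2(d-2)}u\prod_{i\le d-2}\sigma_i$. Since $d\ge3$, it contains the factor $\sigma_1$. By (3), it is $\gtrsim\kappa^{2(d-2)}\kappa^{-(d-3)}=\kappa^{d-1}$.

**The plane.** Let $d=2$, so that $r=3/2$. For each $\omega_j\ne0$ and each $\rho,\rho'\in\mathcal R$, add to $\Lambda$ the uniform distribution on the centered rectangle with half-sides $C_0\rho'$ along $\omega_j$ and $C_0\rho$ across it, with weight $m_j$. The total mass is $\lesssim J^4$.

Given $y\in Y$, choose $j$ maximizing $|w_j(y)|$, and write $\ell=\ell_{\omega_j}(y)$. By Lemma 9, $|w_j(y)|\ge1$. By Lemma 7(d), $|w_j(y)|\ge\kappa|\xi|\ge\kappa(1-u)^2/(Ru)$. Together these give $|w_j(y)|^{3/2}\gtrsim\kappa/u$.

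Let $\rho$ be the largest distance from a point of $E_y^*$ to the line $\mathbb R\omega_j$. By Lemma 7(c), one of the rectangles for this $j$ contains $G$ and has area $\lesssim\rho/u$. Hence $\Lambda(G)\,\mathrm{vol}(E_y)\gtrsim m_ju/\rho$.

Lemma 7(b,c) gives both $V(y)\gtrsim u\rho^2|\omega_j|^2/\ell$ and $V(y)\gtrsim1/u$. Their geometric mean is $V(y)\gtrsim\rho|\omega_j|/\sqrt\ell$. Since $|\omega_j|\le1$, the left side of (1) is
$$\gtrsim u\,m_j|\omega_j|/\sqrt\ell\ \ge\ u\,|w_j(y)|^{3/2}\ \gtrsim\ \kappa.\qquad∎$$

## B Proofs for Main Theorems

### B.1 Proof of Theorem 3

**Parametrization.** Write $\mathcal K$ as the image of a convex body $K\subset\mathbb R^d$ under an affine map $x\mapsto p_x$. If $\dim\mathcal K<d$, take a product with a cube; the map need not be injective. Normalize $K$ as in Appendix A.

Each function $x\mapsto p_x(s')$ is affine and nonnegative on $K$. It either vanishes identically, in which case we discard $s'$, or equals $p_0(s')\,\ell_{\omega(s')}(x)$ for some $\omega(s')\in K^\circ$. Let $\nu$ be the law of $\omega(s')$ for $s'\sim p_0$. Then
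$$D_r(p_x,p_y)^r=\mathbb E_\nu\,\psi(\ell_\omega(x),\ell_\omega(y)),\qquad\psi(a,b)=|a-b|^r(a+b)^{1-r}.$$

**Moving inward.** Fix $\eta\in(0,1/2]$ and put $\beta=2+2\vartheta\log(1/\eta)$. For $x\in K$, let $y=y(x)$ minimize
$$\eta^{-r}D_r(p_x,p_y)^r+F(y)$$
over the interior of $K$. Compare with the point $(1-\eta^r)x$. There the first term is at most $2$, because $D_r^r\le\|\cdot\|_1$. The second is at most $\vartheta\log(\eta^{-r})$, because (F2) gives $\frac d{dt}F(tx)\le\vartheta/(1-t)$. Since $F\ge0$,
$$D_r(p_x,p_y)\le\eta\beta^{1/r}.\tag{5}$$

With $t=|a-b|/(a+b)$, we have $|\partial_b\psi|\le3t^{r-1}$ and $bt^r\le\psi$. Stationarity at $y$ and Hölder's inequality therefore give, for every $v$,
$$|\langle\nabla F(y),v\rangle|\le3\eta^{-r}D_r(p_x,p_y)^{r-1}I_y(v)\le3\beta\eta^{-1}I_y(v).\tag{6}$$
Take $v=y$ and write $u=u(y)$. Lemma 7(d) and the bound $I_y(y)\le Ru^{1/r-1}$ yield $u^{1/r}\ge(1-u)^2\eta/(3\beta R)$. It follows that
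$$u\ge u_0:=\big(\eta/(12\beta R)\big)^2.$$
Set $J=1+\lceil\log_2(1/u_0)\rceil$ and $\kappa=\eta/(12\beta RJ)$. Then $u\ge\max\{\kappa^2,2^{1-J}\}$. By (6) and Lemma 9, $\kappa|\langle\nabla F(y),v\rangle|\le\max_j|\langle w_j(y),v\rangle|$ for all $v$. Thus $y(x)$ belongs to the set $Y$ of Lemma 10.

**Counting.** Suppose that $y_1,\dots,y_N\in Y$ have pairwise disjoint ellipsoids $y_i+\frac18E_{y_i}$. By Lemma 7(a), on the $i$th ellipsoid every $\ell_\omega$ lies between $\frac78$ and $\frac98$ of its value at $y_i$. So $u\ge2^{-J}$ and $V\gtrsim V(y_i)$ there. Lemma 8 gives
$$\sum_i\mathrm{vol}(E_{y_i})V(y_i)\lesssim J^d.$$
By Lemma 7(e) and the injectivity of $\nabla F$, the sets $\nabla F(y_i)+\frac19E_{y_i}^*$ are also disjoint. Their $\Lambda$-measures therefore sum to $\lesssim J^{3d}$. Take square roots in (1), sum over $i$, and apply Cauchy–Schwarz to get $N\kappa^{(d-1)/2}\lesssim J^{2d}$. Since $\beta,J\lesssim\log(1/\eta)$,
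$$N\lesssim\eta^{-(d-1)/2}\log^{3d}(1/\eta).\tag{7}$$

**Covering.** Take a maximal such family. For any $y\in Y$, the ellipsoid $y+\frac18E_y$ meets some $y_i+\frac18E_{y_i}$, say at $z$. Two applications of (F3) give $\|y-z\|_{y_i}\le8/49$, so $y\in y_i+\frac12E_{y_i}$.

Fix a polytope between $\frac12B$ and $B$ with $\lesssim1$ vertices. For each $i$, take its affine image between $y_i+\frac12E_{y_i}$ and $y_i+E_{y_i}\subset K$. The vertices of these images are $\lesssim N$ points of $K$ whose convex hull contains every $y(x)$. By (5), the convex hull of their images approximates $\mathcal K$ with error $\lesssim\eta\log(1/\eta)$.

Finally, choose $\eta=(C\log^{3d}k/k)^{2/(d-1)}$ with $C=C(d)$ large. If $\eta\le1/2$, then (7) gives at most $k$ points. The error is $\lesssim k^{-2/(d-1)}\log^{13}k$, because $6d/(d-1)+1\le13$. If $\eta>1/2$, the claim follows from $D_r\le2$. ∎

### B.2 Proof of Theorem 1

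**Upper bound.** Apply Theorem 3 to each $\mathcal K_s$, and let $\eta$ denote its error bound. Choose the decoder so that $\sum_a\pi_\alpha(a|s,z)\mathcal T(s,a)=q_z$. Choose the encoder so that
$$D_r\Big(\mathcal T(s,a),\ \sum_z\phi(z|s,a)q_z\Big)\le\eta\quad\text{for every }a.$$
By joint convexity of $D_r^r$, the state kernels of $\pi_*$ and $\pi_\alpha\circ\pi_{*,Z}$ are within $\eta$ at every state, for every expert. Apply Lemma 5 with $e=0$.

**The hard environments.** Let $h=\lfloor H\rfloor$. The states are the words of length at most $h$ over a finite alphabet $\Omega$, and the initial state is the empty word. The actions form a finite set $A\subset B$. Action $x$ appends a letter drawn from a distribution $p_x$ that is affine in $x$. Words of length $h$ are absorbing. The action dimension is at most $d$.

On the absorbing words, $d^\pi$ equals $\gamma^h$ times the law of the final word. Since $\gamma^h\ge1/4$, Diff is at least a quarter of the total variation distance between the two laws of the final word.

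Let $A$ consist of $k+1$ unit vectors with pairwise distances at least $\delta\asymp k^{-1/(d-1)}$. Fix a decoder and a nonabsorbing state, and let $x_1,\dots,x_k\in B$ be the mean decoded actions. If $x\in A$ and $\langle x,x_i\rangle>1-\delta^2/8$, then $|x-x_i|<\delta/2$. For each $i$, this holds for at most one $x\in A$. Hence some $x\in A$ satisfies
$$\langle x,x-y\rangle\ge g:=\delta^2/8\qquad\text{for all }y\in\mathrm{conv}\{x_1,\dots,x_k\}.\tag{8}$$
Let the expert play such an $x$ at every nonabsorbing state.

Under any latent policy, including one with memory, the next letter given the current word has law $p_y$ for some $y$ in this convex hull. At unreachable words, choose $y$ in the hull arbitrarily. We apply Lemma 6 with $X=p_y(\omega)/p_x(\omega)-1$.

**Dimension $d\ge3$.** Take
$$\Omega=\{\pm e_1,\dots,\pm e_d\},\qquad p_x(\omega)=\frac{1+\langle\omega,x\rangle/2}{2d}.\tag{9}$$
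Every letter has probability at least $1/(4d)$, and some letter has $|X|\ge|x-y|/(3\sqrt d)$. By (8), $|x-y|\ge g$. Lemma 6 gives $\mathrm{Diff}\gtrsim\min\{1,g\sqrt h\}$.

**Dimension $d=2$.** Let $A$ be the unit vectors whose angles are multiples of $2\pi/(k+1)$. Let $N\ge100h$ be a multiple of $k+1$, and let $\Omega$ be the $N$ unit vectors whose angles are odd multiples of $\pi/N$. Put
$$p_x(\omega)=\frac{1-\langle\omega,x\rangle}{N}.$$
For $x\in A$, this distribution has full support, and $\Omega$ is symmetric about the axis through $x$.

Consider the two letters at angles $\pm t$ from $x$, where $0<t\le1$. By (8), the average of their two values of $X$ is
$$\frac{\cos t\,\langle x,x-y\rangle}{1-\cos t}\ge\frac g{t^2}.$$
At least one of the two letters therefore has $X\ge g/t^2$.

Let $t_0=h^{-1/3}$. There are $\gtrsim Nt_0$ such pairs with $t\in[t_0/2,t_0]$, and each of their letters has probability $\gtrsim t_0^2/N$. Thus $X\ge gh^{2/3}$ with conditional probability $\gtrsim1/h$. Lemma 6 gives $\mathrm{Diff}\gtrsim\min\{1,gh^{2/3}\}$.

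In both cases $g\asymp k^{-2/(d-1)}$ and $h\asymp H$, which proves the lower bound. ∎

### B.3 Proof of Theorem 2

**Lower bound.** Use the environment (9), now for any $d\ge2$, with $k+1$ actions in $B$ at pairwise distances at least $\delta\asymp k^{-1/d}$. At every nonabsorbing state, two actions receive the same code. One of them is at distance at least $\delta/2$ from the mean decoded action of that code, and we let the expert play it. Lemma 6 applies with $\lambda=\delta/(6\sqrt d)$ and $\theta=1/(4d)$.

**Upper bound.** Parametrize $\mathcal K_s$ as in Appendix B.1, and fix $\eta\le1/2$. Put $\tilde x=(1-\eta^2)x$ and $\Gamma(y)=-\mathbb E_\nu[\omega\log\ell_\omega(y)]$. Then $|\Gamma(\tilde x)|\lesssim\log(1/\eta)$ and $\|\sqrt{p_x}-\sqrt{p_{\tilde x}}\|_2^2\le2\eta^2$. Since $(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$,
$$\|\sqrt{p_y}-\sqrt{p_{y'}}\|_2^2\le\langle\Gamma(y)-\Gamma(y'),y-y'\rangle\le\tfrac14\,|y+\Gamma(y)-y'-\Gamma(y')|^2 .$$

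Cover the range of $\tilde x+\Gamma(\tilde x)$ by $\lesssim(\log(1/\eta)/\eta)^d$ disjoint cubes of side $\eta$. For each action, fix $x$ with $p_x=\mathcal T(s,a)$ and encode the action by the cube containing $\tilde x+\Gamma(\tilde x)$. Decode each occupied cube to one of its actions. Actions with the same code are within $\lesssim\eta$ in $D_2$.

Take $\eta=Ck^{-1/d}\log k$ with $C=C(d)$ large, so that there are at most $k$ cubes. If this $\eta$ exceeds $1/2$, the bound is trivial. Otherwise, joint convexity and Lemma 5 with exponent $2$ finish the proof. ∎

### B.4 Proof of Theorem 4

Let $P$ and $Q$ be the state kernels of $\pi_*$ and $\pi_\alpha\circ\hat\pi_Z$ under $\mathcal T$. Let $\bar P$ and $\bar Q$ be those of $\pi_*$ and $\pi_\alpha\circ\pi_{*,Z}$ under $\overline{\mathcal T}$. By Appendix B.2, Lemma 5 applies with $\eta\lesssim k^{-2/(d-1)}\log^{13}k$ and
$$e(s)=\sum_aD_{\rm TV}(\mathcal T(s,a)\|\overline{\mathcal T}(s,a))+D_{\rm TV}(\pi_{*,Z}(s)\|\hat\pi_Z(s)).$$

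We bound the two parts as Yang et al. (2021) do. By Cauchy–Schwarz and Pinsker's inequality, the first part has mean at most $|A|\sqrt{(1+D_{\chi^2}(d^{\pi_*}\|d^{\rm off}))J_{\rm T}/2}$ under $d^{\pi_*}$. The mean of the second part under $d^{\pi_*}$ is at most the sum of the total variation errors of the empirical laws of $s$ and of $(s,z)$, whatever $\hat\pi_Z$ does at unvisited states. Each of these errors has expectation at most $\frac12\sqrt{k|S|/n}$. Substituting into Lemma 5 gives the theorem. ∎
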